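# Dynamic Choice Over Menus of Many Tools

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker rents menus of tools in continuous time and may split her time among menus. At most one of $n$ tools is useful. While rented, it yields rewards at a known Poisson rate, but its identity is unobserved. The tools have a common reward, arrival rate, and stand-alone cost, and adding a tool to a menu strictly raises its cost. If the cost of menus is submodular, then for every $n$ and every prior, a strategy is optimal if and only if it uses only menus that maximize an explicit index. The search for the useful tool goes through at most $n+1$ phases, each described in closed form. Submodularity cannot be dropped: without it, the index rule fails at some prior whenever the arrival rate is high enough. With two tools and additive costs, the rule reduces to the cutoff strategy of Francetich (2014). With three or more, every optimal strategy may have to rent a tool part-time.

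**Keywords:** Multi-choice bandits, experimentation, correlated arms, index rules, submodular costs

**JEL Classification Numbers:** C61, D83

## 1 Introduction

Picture a fisherman who has just started working an unfamiliar lake. The outfitter on the shore rents many kinds of gear. One kind may suit the local fish, but he does not know which, and perhaps none does. A catch settles the question. An empty day makes him doubt the gear he took, and so raises his opinion of the gear he left behind. How much should he take out each morning, and when should he give up?

A firm entering a new market is in a similar position. It can keep several specialists on retainer, not knowing whose expertise its clients will need. Each retainer is costly, although an agency that supplies several specialists may offer a discount. A larger team finds the right expert sooner, but most of its members are paid for nothing.

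Both face a bandit problem whose arms are menus of tools. The arms are correlated, because menus overlap and because bad news about one tool is good news about the others. Francetich (2014) solves the problem with two tools, exactly one of them useful, when rental costs are additive and low. The belief is then a single number, and the optimal strategy has two cutoffs. That paper identifies the dimension of the belief as the obstacle to treating more tools, and Francetich and Kreps (2013) turn to heuristics for richer problems of this kind.

This paper solves the problem for any number of tools and any prior, including priors under which all tools may be useless. I keep the common reward, arrival rate, and stand-alone cost of the two-tool model. The cost of a menu may be any strictly increasing submodular function, which covers additive costs, volume discounts, and shared fees. Theorem 1 shows that the optimal strategies are exactly those that maximize a simple index over menus, and it computes the resulting path of play. Theorem 2 shows that, among strictly increasing cost functions with a common stand-alone cost, the submodular ones are the only ones for which this index rule is always optimal.

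The closest earlier work deals with two or three tools. Francetich (2015, 2018) extends the two-tool solution to high costs, and the online appendix to the latter paper adds a third, independent project. As Francetich (2018) points out, the two-tool problem is the planner's problem in Klein and Rady (2011). Those authors also allow both arms to be bad, and they extend their results on cutoff equilibria and efficient long-run learning to three players, exactly one of whom has a good arm. To my knowledge, the optimal strategy has not been characterized for an arbitrary number of tools, even with additive costs. Wu (2026) studies a different correlated problem with many arms, in which a fixed amount of effort is divided among approaches of unknown common difficulty.

Two ingredients of the proof are borrowed. From search theory (Koopman, 1957; Stone, 1975) comes the idea of finding one plan that minimizes the probability of failure for every budget at once. From Sidney (1975) and Fokkink, Lidbetter, and Végh (2019) comes the observation that the sets maximizing a probability-to-cost ratio form a lattice when costs are submodular. In the latter paper each location is inspected once, and the ratio rule yields a 2-approximation to an NP-hard problem. Here the rule is exact. The new step is to show that a menu that maximizes the index at some date continues to do so until the first success.

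Section 2 sets up the model. Section 3 derives beliefs and rewrites the objective as a loss. Section 4 constructs the optimal strategy and states the results, and Section 5 concludes. The appendix contains the proofs.

## 2 Framework

The set of tools is $X=\{1,\dots,n\}$, and a *menu* is a subset of $X$. The unobserved state is $\omega\in\{0,1,\dots,n\}$. In state $i\ge1$ tool $i$ is the useful one, and in state $0$ no tool is useful. The decision maker (DM) has an arbitrary prior $p=(p_0,\dots,p_n)$. Let $X_p:=\{i\in X:p_i>0\}$. For a vector $v$ indexed by states and a menu $S$, write $v(S):=\sum_{i\in S}v_i$.

At each instant DM chooses an *allocation* $\alpha=(\alpha_S)_{S\subseteq X}$, with $\alpha_S\ge0$ and $\sum_S\alpha_S=1$. It gives the fraction of time spent on each menu. The *usage rate* of tool $i$ is $u_i:=\sum_{S\ni i}\alpha_S$, and $u_0:=0$. Successes arrive with intensity $\lambda u_\omega$, where $\lambda>0$ is known. Each success pays 1, and DM sees which tool produced it.

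Menu $S$ costs $C(S)$ per unit of time. DM discounts at rate $\delta>0$ and maximizes her expected average payoff, which is $\delta$ times her expected discounted rewards net of costs. The following assumption is maintained throughout.

**Assumption 1.** $C(\emptyset)=0$; $C(S)<C(T)$ whenever $S\subsetneq T$; and $C(\{i\})=c$ for every tool $i$, where $0<c<\lambda$.

If $c\ge\lambda$, not even a tool known to be useful earns a profit. The cost function is *submodular* if
$$C(S\cup T)+C(S\cap T)\le C(S)+C(T)\qquad\text{for all } S,T\subseteq X.$$
One example is the *additive* cost $C(S)=c|S|$. Others are increasing concave functions of $|S|$, and a charge per tool plus a fee for each supplier used. The model of Francetich (2014) has $n=2$, $p_0=0$, additive costs, and $\lambda>2c$.

## 3 Bayesian Updating and the Loss Function

A success on tool $i$ reveals the state. From then on, menu $\{i\}$ is uniquely optimal and yields the average payoff $\lambda-c$. It remains to choose a *plan*, that is, a measurable path of allocations $\alpha(t)$, $t\ge0$, to be followed until the first success. I identify strategies with plans, since randomizing over plans cannot raise the payoff.

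Given a plan, define
$$q_\omega(t):=p_\omega\exp\Big(-\lambda\int_0^tu_\omega(s)\,ds\Big),\qquad Q(t):=\sum_{\omega=0}^nq_\omega(t).$$
The probability of no success by date $t$ is $Q(t)$, and the posterior in that event is $\pi(t):=q(t)/Q(t)$.

Let
$$g:=\delta+\lambda-c,\qquad \kappa_S:=g+C(S).$$
In average terms the first success is worth $g$: the reward contributes $\delta$ and the continuation contributes $\lambda-c$. If $\zeta$ is the date of the first success, then $E[e^{-\delta\zeta}]=1-\delta\int_0^\infty e^{-\delta t}Q(t)\,dt$. The payoff of a plan is therefore $g-\delta L$, where
$$L:=\int_0^\infty e^{-\delta t}Q(t)\sum_S\alpha_S(t)\kappa_S\,dt. \tag{1}$$
DM minimizes the *loss* $L$. While she searches with menu $S$, she loses $\kappa_S$ per unit of time, made up of the rent and the interest on the success she has not yet obtained.

## 4 Optimal Strategy

Suppose for a moment that failure left the belief $\pi$ unchanged. Renting $S$ until the first success would then produce the loss $\kappa_S/(\delta+\lambda\pi(S))$. Call the reciprocal the *index* of $S$:
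$$I_S(\pi):=\frac{\delta+\lambda\pi(S)}{g+C(S)}. \tag{2}$$
Let $\mu(\pi):=\max_SI_S(\pi)$, and let $\mathcal M(\pi)$ be the family of *maximizers*, the menus that attain $\mu(\pi)$. An *index plan* is a plan such that, for almost every $t$, $\alpha(t)$ puts weight only on $\mathcal M(\pi(t))$. No maximizer contains a tool of probability zero, because removing that tool would raise the index.

Now let $C$ be submodular. The function $S\mapsto\mu(\pi)\kappa_S-\delta-\lambda\pi(S)$ is nonnegative and submodular, and it vanishes exactly on $\mathcal M(\pi)$. Hence $\mathcal M(\pi)$ is closed under unions and intersections. It has a smallest element $A=A(\pi)$ and a largest element $B=B(\pi)$.

The candidate strategy divides time between these two menus so as to keep their indices tied. Define
$$\theta(\pi):=\frac{(\delta+\lambda)\,\pi(A)}{(\delta+\lambda)\,\pi(A)+\delta\,(1-\pi(B))}\quad\text{if }A\neq\emptyset,\qquad \theta(\pi):=0\quad\text{if }A=\emptyset. \tag{3}$$
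Let $\alpha^*(\pi)$ spend the fraction $\theta(\pi)$ of time on $B(\pi)$ and the rest on $A(\pi)$. Thus the tools in $A$ are rented full-time, those in $B\setminus A$ are rented at rate $\theta$, and the others are not rented. When $A=\emptyset$, DM quits.

Along a plan, write $A_t:=A(\pi(t))$, $B_t:=B(\pi(t))$, and $M(t):=Q(t)\mu(\pi(t))$. A *phase* is a maximal interval of dates on which $(A_t,B_t)$ is constant. The *knife-edge case* is the one in which $p_0=0$ and $\lambda g=\delta C(X_p)$.

Although the index ignores the movement of beliefs, it identifies the optimal plans exactly.

**Theorem 1.** *Suppose that Assumption 1 holds and $C$ is submodular. For every $n$, $\delta>0$, and prior $p$:*

1. *A plan is optimal if and only if it is an index plan.*

2. *There is a plan with $\alpha(t)=\alpha^*(\pi(t))$ for all $t$, so $\alpha^*$ is an optimal strategy. Outside the knife-edge case, all optimal plans have the same usage rates at almost every date.*

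3. *Along any optimal plan, $A_t$ can only shrink and $B_t$ can only grow, and there are at most $n+1$ phases. In a phase that starts at $t_0$ with menus $(A,B)$, $A\ne\emptyset$,*
$$M(t)=\frac{(\delta+\lambda)\,p(A)\,e^{-\lambda t}+\delta\,(1-p(B))}{\kappa_A-\frac{\delta}{\lambda}(\kappa_B-\kappa_A)},\qquad q_\omega(t)=\begin{cases}p_\omega e^{-\lambda t}&\omega\in A,\\ q_\omega(t_0)\,M(t)/M(t_0)&\omega\in B\setminus A,\\ p_\omega&\omega\notin B.\end{cases} \tag{4}$$

A phase ends when some menu $S$ that does not lie between $A$ and $B$ becomes a maximizer, that is, when $\kappa_SM=\delta Q+\lambda q(S)$. By (4), this equation is linear in $e^{-\lambda t}$. The whole path can therefore be computed in finitely many elementary steps, and substituting it into (1) gives the value $g-\delta L$.

With additive costs, the rule can be stated tool by tool.

**Corollary 1.** *Under Assumption 1 with $C(S)=c|S|$, tool $i$ belongs to $B(\pi)$ if and only if*
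$$\lambda(\lambda+\delta-c)\,\pi_i\ \ge\ c\delta+c\lambda\sum_{j\in X}\max\{\pi_j-\pi_i,0\}. \tag{5}$$
*It belongs to $A(\pi)$ if and only if the inequality is strict.*

Take $n=2$ and $p_0=0$. For the less likely tool, (5) becomes
$$\pi_i\ \ge\ \frac{\lambda+\delta}{\lambda+\delta+c}\,\frac c\lambda .$$
If $\lambda g>2c\delta$, which is implied by $\lambda>2c$, the more likely tool is always in $A$, and $\theta=1$ once both tools are in $B$. This is Theorem 1 of Francetich (2014). If $\lambda g<2c\delta$, DM rents only the more likely tool, and only while its probability exceeds $c\delta/(\lambda g)$. This is the high-cost cutoff of Francetich (2018).

The next result describes how an unsuccessful search ends. For additive costs and $n\le3$, it overlaps with the analysis of long-run learning in Klein and Rady (2011).

**Corollary 2.** *Under the hypotheses of Theorem 1, let DM follow $\alpha^*$. If $p_0=0$ and $\lambda g>\delta C(X_p)$, then from some finite date on she rents all of $X_p$ full-time until she succeeds. Otherwise she quits at a finite date unless she has already succeeded.*

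In the two-tool model, DM never needs to split her time. This feature does not survive the addition of a third tool, even when costs are low.

**Corollary 3.** *Under Assumption 1 with $C(S)=c|S|$, suppose that $\lambda g>nc\delta$, $p_0=0$, and $X_p=X$. Suppose also that two tools $i,j\notin B(p)$ have $p_i>p_j$. Then every optimal plan has $0<u_i(t)<1$ almost everywhere on some interval of positive length. For $n\ge3$, these conditions on $p$ hold on a nonempty open subset of the priors with $p_0=0$.*

For example, let $n=3$, $\lambda=\delta=1$, $c=1/3$, and $(p_1,p_2,p_3)=(0.8,0.12,0.08)$. There are three phases.

- DM rents tool 1 alone until $e^{-t}=13/40$.
- She then adds tool 2 at the rate $20e^{-t}/(20e^{-t}+1)$, which falls from $13/15$ to $4/5$. Renting it full-time would shift enough probability to tool 3 to make tool 2 no longer worth its rent.
- At $e^{-t}=1/5$ her belief is $(1/2,1/4,1/4)$, and from then on she rents all three tools.

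Index plans exist for every cost function that satisfies Assumption 1 (Lemma A1). Their optimality, however, depends on submodularity.

**Theorem 2.** *Suppose that Assumption 1 holds, $C$ is not submodular, and $\lambda>nC(X)$. Then for every $\delta>0$ there is a prior at which no index plan is optimal.*

Together, the two theorems characterize the scope of the rule. For a strictly increasing cost function with $C(\emptyset)=0$ and a common stand-alone cost $c$, index plans are optimal for all $\lambda>c$, all $\delta>0$, and all priors if and only if the cost function is submodular.

## 5 Conclusion

When at most one tool is useful, tools differ only in their prior probabilities and in how their costs combine, and costs are submodular, the dimension of the belief is no obstacle. DM can rank menus as though her belief would never change, provided that she recomputes the ranking as it does.

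The proof of Theorem 1 uses the common stand-alone cost only to obtain (1) with a single constant $g>0$. It therefore also covers unequal stand-alone costs in the variant where the first success ends the problem and pays a common prize $V>0$; in that variant, $g=\delta V$. The argument does not cover unequal arrival rates, successes of unequal net value, inconclusive successes, or a binding limit on the size of menus.

## A Proofs

Given a plan, let $a_S(t):=\int_0^t\alpha_S(s)\,ds$ be the time spent on menu $S$ by date $t$. Write $\mathcal M_t:=\mathcal M(\pi(t))$ and
$$H_S(t):=\delta Q(t)+\lambda\sum_{i\in S}q_i(t),\qquad \Delta_S(t):=\kappa_SM(t)-H_S(t).$$
Then $M=\max_SH_S/\kappa_S>0$, and all these functions are Lipschitz. The *gap* $\Delta_S(t)$ is nonnegative, and it is zero exactly when $S\in\mathcal M_t$.

Call a plan *persistent* if $a_S(t)\Delta_S(t)=0$ for all $S$ and $t$. In words, every menu used in the past is a maximizer now. Lemmas A1 and A2 do not require submodularity.

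**Lemma A1.** *An index plan exists.*

*Proof.* For $a\in\mathbb R^{2^X}$, let $\hat\pi(a)$ be the belief with $\hat\pi_\omega(a)$ proportional to $p_\omega\exp(-\lambda\sum_{S\ni\omega}a_S)$. Let $F(a)$ be the set of allocations supported on $\mathcal M(\hat\pi(a))$. Since the indices are continuous, $F$ is a bounded, upper hemicontinuous correspondence with nonempty, compact, convex values.

For any such correspondence on a Euclidean space, the inclusion $\dot a\in F(a)$, $a(0)=0$, has an absolutely continuous solution on $[0,\infty)$ (Aubin and Cellina, 1984, Chapter 2, Section 1). The derivative of a solution is an index plan. $\square$

**Lemma A2.**

*(a) A persistent plan is an index plan and is optimal.*

*(b) If a persistent plan exists, every optimal plan is persistent.*

*(c) An optimal index plan is persistent.*

*Proof.* For $b\in\mathbb R_+^{2^X}$, define the smooth convex function
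$$P(b):=\sum_{\omega=0}^np_\omega\exp\Big(-\sum_Sb_S\big(\delta+\lambda\mathbf 1\{\omega\in S\}\big)\Big).$$
Along any plan,
$$P(a(t))=e^{-\delta t}Q(t),\qquad \frac{\partial P}{\partial b_S}(a(t))=-e^{-\delta t}H_S(t).$$
Let $\tau(t):=\sum_S\kappa_Sa_S(t)$. Since $g\le\dot\tau\le\kappa_X$, $\tau$ is a bi-Lipschitz bijection of $[0,\infty)$. By (1),
$$L=\int_0^\infty P(a(t))\,\dot\tau(t)\,dt=\int_0^\infty P\big(a(\tau^{-1}(z))\big)\,dz\ \ge\ \int_0^\infty m(z)\,dz, \tag{6}$$
where $m(z)$ is the minimum of $P$ on $K_z:=\{b\ge0:\sum_S\kappa_Sb_S=z\}$. The function $m$ does not depend on the plan.

Fix $t$. Since $H_S=\kappa_SM-\Delta_S$, every $b\in K_{\tau(t)}$ satisfies
$$\nabla P(a(t))\cdot(b-a(t))=e^{-\delta t}\sum_S\Delta_S(t)\,(b_S-a_S(t)).$$
By convexity, $a(t)$ minimizes $P$ on $K_{\tau(t)}$ if and only if this expression is nonnegative for all such $b$. The minimum of $\sum_S\Delta_S(t)b_S$ on $K_{\tau(t)}$ is zero, attained by putting all weight on a maximizer. So $a(t)$ minimizes $P$ on $K_{\tau(t)}$ if and only if $\sum_S\Delta_S(t)a_S(t)=0$. Thus a plan is persistent if and only if $P(a(\tau^{-1}(z)))=m(z)$ for all $z$.

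(a) A persistent plan attains the bound in (6), so it is optimal. The set $\{t:a_S(t)=0\}$ is an initial interval, on which $\alpha_S=0$ almost everywhere. Hence, for almost every $t$, $\alpha_S(t)>0$ implies $a_S(t)>0$, and therefore $S\in\mathcal M_t$.

(b) If a persistent plan exists, then $m$ is continuous and the optimal loss is $\int m<\infty$. For any optimal plan, $z\mapsto P(a(\tau^{-1}(z)))$ is continuous, is at least $m$, and has the same integral. It therefore equals $m$ everywhere.

(c) Take an optimal index plan and a menu $T$. For $\varepsilon\in[0,1/2]$, obtain $a^\varepsilon(t)$ from $a(t)$ by multiplying coordinate $T$ by $1-\varepsilon$. The coordinates of $a^\varepsilon$ are nondecreasing and sum to $\sigma(t):=t-\varepsilon a_T(t)$, whose slope lies in $[1/2,1]$. So $a^\varepsilon\circ\sigma^{-1}$ is the cumulative allocation of a plan. After a change of variables, the loss of that plan is
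$$\ell(\varepsilon)=\int_0^\infty P(a^\varepsilon(t))\,\big(\dot\tau(t)-\varepsilon\kappa_T\dot a_T(t)\big)\,dt .$$
We have $P(a^\varepsilon(t))\le e^{-\delta t/2}$, $|\partial P/\partial b_T|\le(\delta+\lambda)P$, and $a_T(t)\le t$. We may therefore differentiate under the integral:
$$\ell'(0)=\int_0^\infty e^{-\delta t}H_T\,a_T\,\dot\tau\,dt-\kappa_T\int_0^\infty P(a(t))\,\dot a_T\,dt .$$
Along an index plan, $\frac{d}{dt}P(a(t))=-e^{-\delta t}\sum_S\alpha_SH_S=-e^{-\delta t}M\dot\tau$ almost everywhere. Integrating the second term by parts gives
$$\ell'(0)=-\int_0^\infty e^{-\delta t}\,\dot\tau\,a_T\,\Delta_T\,dt .$$
Optimality requires $\ell'(0)\ge0$. Since $\dot\tau\ge g$, and $a_T\Delta_T$ is continuous and nonnegative, $a_T\Delta_T$ vanishes identically. $\square$

**Lemma A3.** *Let $C$ be submodular, and consider an index plan. For almost every $t$, the number $\theta_t:=-\dot M(t)/(\lambda M(t))$ lies in $[0,1]$, and*
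$$u_i(t)=1\ \text{ on }A_t,\qquad u_i(t)=\theta_t\ \text{ on }B_t\setminus A_t,\qquad u_i(t)=0\ \text{ outside }B_t .$$
*At these dates $\theta_t=\theta(\pi(t))$, unless $A_t=\emptyset$ and $B_t$ has posterior probability one. Moreover, every gap $\Delta_S$ is nonincreasing.*

*Proof.* Fix a date $t>0$ at which $M$ is differentiable, $\dot q_\omega=-\lambda u_\omega q_\omega$ for all $\omega$, and $\alpha(t)$ is supported on $\mathcal M_t$. Almost every date has these properties. I suppress $t$, and write $\theta$ for $\theta_t$ and $u\cdot q$ for $\sum_iu_iq_i$. Every menu in use lies between $A$ and $B$, so $u=1$ on $A$ and $u=0$ outside $B$.

For any menu $S$,
$$\kappa_S\dot M=-\lambda\theta(\Delta_S+H_S),\qquad \dot H_S=-\lambda\delta\,u\cdot q-\lambda^2\sum_{i\in S}u_iq_i .$$
Therefore
$$\dot\Delta_S=-\lambda\theta\Delta_S+\lambda\delta\,(u\cdot q-\theta Q)+\lambda^2\sum_{i\in S}(u_i-\theta)q_i . \tag{7}$$
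If $S\in\mathcal M$, the nonnegative function $\Delta_S$ vanishes at $t$, and so does its derivative. Hence
$$\delta\,(u\cdot q-\theta Q)+\lambda\sum_{i\in S}(u_i-\theta)q_i=0\qquad\text{for all }S\in\mathcal M. \tag{8}$$

*Usage on $B\setminus A$.* Take a maximal chain $A=S_0\subsetneq\dots\subsetneq S_k=B$ in $\mathcal M$, and let $D_j:=S_j\setminus S_{j-1}$. For any $T\in\mathcal M$, the menu $S_{j-1}\cup(T\cap S_j)$ is in $\mathcal M$ and lies between $S_{j-1}$ and $S_j$. By maximality of the chain, $T$ either contains $D_j$ or is disjoint from it. So $u$ takes a single value $v_j$ on $D_j$.

Subtracting (8) for $S_{j-1}$ from (8) for $S_j$ gives $(v_j-\theta)\,q(D_j)=0$. Since both menus are maximizers, $\lambda q(D_j)=M\,(C(S_j)-C(S_{j-1}))>0$. Thus $u=\theta$ on $B\setminus A$.

*The value of $\theta$.* It follows that $u\cdot q-\theta Q=(1-\theta)\,q(A)-\theta\,(Q-q(B))$. Equation (8) for $S=A$ becomes
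$$(1-\theta)(\delta+\lambda)\,q(A)=\theta\,\delta\,(Q-q(B)).$$
If $A\neq\emptyset$, then $q(A)>0$. So, unless $A=\emptyset$ and $q(B)=Q$, this equation gives $\theta=\theta(\pi)\in[0,1]$. In the remaining case $B\setminus A$ is nonempty, and $\theta\in[0,1]$ because it is a usage rate.

*The gaps.* Subtract $\lambda$ times the left side of (8), evaluated at $A$, from the right side of (7). For every menu $S$,
$$\dot\Delta_S=-\lambda\theta\,\Delta_S-\lambda^2\theta\,q(S\setminus B)-\lambda^2(1-\theta)\,q(A\setminus S)\ \le\ 0 .$$
Since $\Delta_S$ is Lipschitz, it is nonincreasing. $\square$

**Proof of Theorem 1.**

*Part 1.* Consider an index plan. If $a_S(t)>0$, then $\Delta_S(s)=0$ for some $s\le t$, and Lemma A3 gives $\Delta_S(t)=0$. Every index plan is thus persistent, and hence optimal by Lemma A2(a). By Lemma A1, a persistent plan exists. Lemma A2(b) then shows that every optimal plan is persistent, and hence an index plan.

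*Part 3.* Along an optimal plan the gaps are continuous and nonincreasing. So each set $\{t:S\in\mathcal M_t\}$ is either empty or of the form $[t_S,\infty)$. Hence $A_t$ shrinks, $B_t$ grows, and each phase is an interval $[t_0,t_1)$ with $t_0<t_1\le\infty$. The set $B_t\setminus A_t$ grows strictly at every change of phase, so there are at most $n+1$ phases.

A tool in $A_t$ was in $A_s$ at every earlier date, so it has always been used at rate 1. A tool outside $B_t$ has never been used. For $i\in B_t\setminus A_t$, Lemma A3 gives $\dot q_i=(\dot M/M)\,q_i$ almost everywhere, so $q_i/M$ is constant within the phase. This proves the formula for $q$ in (4).

Since $A$ and $B$ are both maximizers,
$$\kappa_AM=\delta Q+\lambda q(A),\qquad(\kappa_B-\kappa_A)M=\lambda q(B\setminus A).$$
Substituting $Q=q(A)+q(B\setminus A)+1-p(B)$ yields
$$\Big[\kappa_A-\frac\delta\lambda(\kappa_B-\kappa_A)\Big]M=(\delta+\lambda)\,p(A)e^{-\lambda t}+\delta\,(1-p(B)).$$
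If $A\ne\emptyset$, the right side is positive, and therefore so is the bracket. This proves (4).

*Part 2.* Take an index plan. Let $t^*$ be the first date with $A_t=\emptyset$, or $t^*=\infty$ if there is none. Before $t^*$, Lemma A3 shows that the plan has the usage rates of $\alpha^*(\pi(t))$ almost everywhere. Replacing $\alpha(t)$ by $\alpha^*(\pi(t))$ on $[0,t^*)$ thus leaves beliefs unchanged. From $t^*$ on, choose the empty menu. The belief then stays constant, and $\alpha^*$ keeps prescribing the empty menu. The resulting plan follows $\alpha^*$, and it is optimal by part 1.

For uniqueness, suppose that $A_t=\emptyset$ and $B_t$ has posterior probability one. Then $p_0=0$ and $B_t=X_p$, and the equality $I_\emptyset=I_{B_t}$ reads $\lambda g=\delta C(X_p)$. This is the knife-edge case. Outside it, Lemma A3 shows that $q$ is constant during any phase with $A=\emptyset$. In every other phase, $q$ is given by (4).

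Now suppose that two optimal plans start a phase at the same date with the same $q$, as they do at date 0. They have the same $(A,B)$, so their paths of $q$ agree until one of the two phases ends. By continuity the paths also agree at that date, so both phases end there. By induction on phases, the paths of $q$ coincide. The usage rates of tools in $X_p$ therefore agree almost everywhere, and the other tools are not used. $\square$

**Proof of Corollary 1.** Define
$$\varphi(y):=\min_S\big[y\kappa_S-\delta-\lambda\pi(S)\big]=gy-\delta-\sum_{j\in X}\max\{\lambda\pi_j-cy,0\}.$$
This function is strictly increasing and vanishes at $y=\mu(\pi)$. At that point the minimizing menus are exactly the members of $\mathcal M(\pi)$. Hence
$$A=\{i:\lambda\pi_i>c\mu(\pi)\},\qquad B=\{i:\lambda\pi_i\ge c\mu(\pi)\}.$$
So $i\in B$ if and only if $\varphi(\lambda\pi_i/c)\ge0$, which is (5). Likewise, $i\in A$ if and only if this inequality is strict. $\square$

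**Proof of Corollary 2.** Let $(A,B)$ be the menus of the last phase.

Suppose that $A\neq\emptyset$. Then $I_A>I_\emptyset$, which gives $\lambda g\,q(A)>\delta C(A)\,Q$ throughout the phase. Since $q(A)=p(A)e^{-\lambda t}\to0$ and $Q\ge1-p(B)$, we must have $p(B)=1$. Hence $p_0=0$, $B=X_p$, and $\theta=1$. The inequality $I_B>I_\emptyset$ then reads $\lambda g>\delta C(X_p)$.

Suppose instead that $A=\emptyset$. Then DM has quit, and $I_{X_p}\le I_\emptyset$. This inequality is incompatible with having both $p_0=0$ and $\lambda g>\delta C(X_p)$. $\square$

**Proof of Corollary 3.** We are outside the knife-edge case, so it suffices to consider $\alpha^*$. By Corollary 2, $A_t$ is never empty, and $B_t=X$ eventually. Let $t_i>0$ be the first date with $i\in B_t$.

Before $t_i$ we have $\lambda q_i<cM$. By continuity, $\lambda q_i=cM$ at $t_i$. At that date $q_j\le p_j<p_i=q_i$, so $\lambda q_j<cM$. In the phase starting at $t_i$, therefore, $i\in B\setminus A$, $j\notin B$, and $A\ne\emptyset$. By (3), $0<u_i=\theta<1$ throughout this phase.

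Finally, $\{1\}$ is the unique maximizer when $p_1=1$, and hence also at all nearby priors. For $n\ge3$, any such prior with $p_0=0$, $X_p=X$, and $p_2>p_3$ meets the conditions. $\square$

**Proof of Theorem 2.** A set function is submodular if and only if the defining inequality holds for all pairs $S\cup\{i\}$, $S\cup\{j\}$ with distinct $i,j\notin S$ (Schrijver, 2003, Theorem 44.1). So there are such $S,i,j$ for which, with $T:=S\cup\{i,j\}$,
$$C(S\cup\{i\})+C(S\cup\{j\})<C(S)+C(T).$$
It follows that $\Delta_S+\Delta_T>\Delta_{S\cup\{i\}}+\Delta_{S\cup\{j\}}\ge0$ at every belief. Thus $S$ and $T$ are never maximizers at the same time.

Let $\eta:=C(X)/\lambda<1/n$. Since $I_\emptyset=\delta/g<1$, and every nonempty menu has index at most $(\delta+\lambda)/(g+c)=1$, we have $\mu\le1$. If a maximizer $D$ omits tool $k$, then $I_{D\cup\{k\}}\le\mu=I_D$ gives
$$\lambda\pi_k\le\mu\,\big(C(D\cup\{k\})-C(D)\big)\le C(X).$$
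Hence:

$(\ast)$ Every maximizer contains all tools with $\pi_k>\eta$, and no tool with $\pi_k=0$.

In each of two cases I choose a prior, suppose that some index plan is optimal, and derive a contradiction. By Lemma A2(c), that plan is persistent.

*Case 1: $S=\emptyset$.* Let $p_0=\varepsilon$ and $p_i=p_j=(1-\varepsilon)/2$, with $\varepsilon>0$ so small that $p_i>\eta$. By $(\ast)$, $T$ is the unique maximizer at date 0. By continuity the plan uses $T$ on an initial interval, and by persistence $T$ remains a maximizer forever.

So $\emptyset$ is never a maximizer. Every maximizer $D$ is nonempty and has $I_D\ge I_\emptyset$, so $\lambda\pi(D)\ge\delta c/g$. Hence $\dot Q\le-(\delta c/g)\,Q$ almost everywhere, and $Q\to0$. This contradicts $Q\ge p_0>0$.

*Case 2: $S\ne\emptyset$.* Let $p_i=p_j=\varepsilon$ and $p_k=(1-2\varepsilon)/|S|$ for $k\in S$. At $\varepsilon=0$, $(\ast)$ shows that $S$ is the unique maximizer. Fix $\varepsilon>0$ so small that this remains true and $p_k>\eta$ for $k\in S$. As in Case 1, $S$ remains a maximizer forever. So $T$ is never a maximizer, and $(\ast)$ gives $\pi_i,\pi_j\le\eta$ at all dates.

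As long as all tools in $S$ have probability above $\eta$, they are used at rate 1. They then have equal probabilities, and
$$\pi_k=\frac{1-\pi_i-\pi_j}{|S|}\ \ge\ \frac{1-2\eta}{|S|}\ >\ \eta\qquad(k\in S),$$
where the last inequality uses $|S|+2\le n$. By continuity, these probabilities never fall to $\eta$.

By $(\ast)$, every maximizer therefore contains $S$ and is contained in $T$. None equals $T$, so $u_i+u_j\le1$ almost everywhere. Consequently $q_iq_j\ge\varepsilon^2e^{-\lambda t}$, and $Q\ge\varepsilon e^{-\lambda t/2}$. But $q_k=p_ke^{-\lambda t}$ for $k\in S$, so $\pi_k\to0$. This contradicts $\pi_k>\eta$. $\square$
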